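# The sample cost of an interpretable rejection in contingency tables

Claude

*Autonomous unpublished manuscript*

The OASIS test of Baharav, Tse and Salzman (1) rejects independence in a contingency table by exhibiting row scores and column scores that are correlated on held-out counts. The scores explain the rejection, but it has not been known how much data this explanation costs. In this work we determine the cost. Consider an $I\times J$ table whose departure from independence has rank $r$ and small total variation size $\delta$. Put $d=\min(I,J)$, and let the level $\alpha$ satisfy $L=\log(2/\alpha)=O(d)$. We show that the best test needs order $\min(r,\sqrt L)\sqrt{IJ}/\delta^2$ observations, while the best way of choosing OASIS scores needs order $\min(r,\sqrt{dL})\sqrt{IJ}/\delta^2$. Interpretability is therefore free, up to a constant, at ranks below $\sqrt L$. Its cost then grows linearly in the rank and levels off at a factor $\sqrt d$. The rates have no logarithmic gaps, and the second is attained by a polynomial time algorithm that knows none of $r,\delta,\alpha$.

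---

Genomic pipelines produce large, sparse tables of counts, with sequences as rows and samples as columns. An analyst who rejects independence in such a table wants to know which samples differ, and on which sequences. OASIS (1) answers both questions. It learns row scores $\boldsymbol f$ and column scores $\boldsymbol c$ from part of the counts, and evaluates a bilinear statistic with a closed form p-value bound on the rest.

The cost of a bare rejection is well understood. Diakonikolas and Kane (2) found the optimal sample size for testing independence in total variation, and (3) added the optimal dependence on the error probability. Huang, Kakade, Kong and Valiant (4) showed that a linear number of observations is necessary and sufficient for recovering a class of square tables of constant rank. Closest to our question, Gerber, Han and Polyanskiy (5) proved that learning a classifier and checking it on held-out data is minimax optimal for comparing two distributions, which is the case $J=2$. Held-out bilinear statistics have also been used to estimate rank (6).

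These works do not say what happens when the contrast between many samples must itself be learned. The power calculations in (1) assume that optimal scores have been found. Its authors conjecture that the test is broadly consistent, but may miss the optimal rate for some alternatives. In this work we prove both statements for the best choice of scores, and identify where the rate is lost and by how much.

For intuition, suppose that each patient carries a mixture of $r+1$ viral strains. With two strains, one contrast between patients holds all the signal. With more strains, the best contrast may hold only a $1/r$ share of the squared signal, whereas an omnibus statistic collects all of it. The loss does not continue up to $r=d$, because a random contrast already holds a $1/d$ share and costs nothing to find.

We first formalize the question and state the rates. We then give the algorithm and discuss what remains open. Proofs are collected in Section 6.

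## 1. Problem Formulation

We observe two independent tables, a training table and a held-out table. Each consists of $M$ independent draws from a distribution $P$ on $[I]\times[J]$. Let $P^\circ$ be the product of the margins of $P$, and let $\Delta=P-P^\circ$. Conditional on the column totals, $\Delta=0$ is the null model of (1). Write $d=\min(I,J)\ge2$ and $D=\max(I,J)$.

**Definition 1** (Alternatives)**.** *For $r\in[d]$, the class $\mathcal A(r,\delta)$ consists of all $P$ with $\operatorname{rank}\Delta\le r$ and $\frac12\sum_{ij}|\Delta_{ij}|\ge\delta$.*

The margins are arbitrary and unknown. Mixtures of $r+1$ strains give rank at most $r$, the two-group and time series models of (1) have $r=1$, and $r=d$ imposes no structure.

Let $n_j$ be the held-out column totals. For $\boldsymbol f\in[0,1]^I$, let $\hat\mu_j$ be the mean row score in held-out column $j$, and $\bar\mu$ the overall mean. For $\|\boldsymbol c\|\le1$, the OASIS statistic and its p-value bound are

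$$S=\sum_{j:n_j>0}c_j\sqrt{n_j}\,(\hat\mu_j-\bar\mu),\qquad \hat p=2\exp\Big(-\frac{2S^2}{1-\gamma}\Big),\qquad \gamma=\Big\langle \frac{\boldsymbol c}{\|\boldsymbol c\|},\sqrt{\frac{\boldsymbol n}{M}}\Big\rangle^2,$$

with $\hat p=1$ if $S=0$.

**Definition 2** (Certificates)**.** *A rule chooses $(\boldsymbol f,\boldsymbol c)$ from the training table, the totals $n_j$, and independent randomness. Its output is a certificate if $\hat p\le\alpha$.*

Every rule gives a level $\alpha$ test, by Proposition 1 of (1). `OASIS-opt` with an even split is one such rule.

Let $M_{\rm cert}$ be the least $M$ at which some rule outputs a certificate with probability at least $3/4$ for every $P\in\mathcal A(r,\delta)$. Let $M_{\rm any}\le M_{\rm cert}$ be the least $M$ at which some level $\alpha$ test, using both tables in any way, has that power.

We assume $20^{-d}\le\alpha\le1/20$, so that $L=\log(2/\alpha)$ lies in $[\log40,\,4d]$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ and $\kappa$ denote large and small absolute constants. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

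## 2. Sample complexity of OASIS

**A. Optimal rates.** Both sample sizes are governed by the function

$$N(k)=\frac{k\sqrt{IJ}}{\delta^2}+\Big(\frac{k^2D\,IJ}{\delta^4}\Big)^{1/3}.$$

The second term dominates only when the first is below $D$.

**Theorem 1.** *Let $k_0=\min(r,\sqrt L)$ and $k_1=\min(r,\sqrt{dL})$.*

*(a) For all parameters, $M_{\rm any}\lesssim N(k_0)$ and $M_{\rm cert}\lesssim N(k_1)$.*

*(b) If $\delta^2\min(k_0,\log D)\le\kappa$, then $M_{\rm any}\asymp N(k_0)$.*

*(c) If $\delta^2\min(k_1,\log D)\le\kappa$ and $\delta^2\log^2D\le\kappa k_1\sqrt{d/D}$, then $M_{\rm cert}\asymp N(k_1)$.*

*(d) If $r=d$, $I\ge J$ and $\delta^2\le\kappa$, then $M_{\rm cert}\asymp N(k_1)$.*

The lower bounds allow unlimited computation. When $\delta\le\kappa(d/D)^{1/4}/\log D$, the hypotheses of (b) and (c) hold at every rank. In units of $\sqrt{IJ}/\delta^2$, the rates are then as follows.

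| Rank | Best test | Best OASIS rule | Ratio |
|---|---|---|---|
| $r\le\sqrt L$ | $r$ | $r$ | $1$ |
| $\sqrt L\le r\le\sqrt{dL}$ | $\sqrt L$ | $r$ | $r/\sqrt L$ |
| $r\ge\sqrt{dL}$ | $\sqrt L$ | $\sqrt{dL}$ | $\sqrt d$ |

**B. Comparison with omnibus tests.** At rank one, OASIS with suitable scores is minimax optimal among all tests, for every shape of table and every $\delta$ below a constant. Its cost $N(1)$ is the same at level $20^{-d}$ as at level $0.05$. In contrast, the optimal rate against unrestricted alternatives is $N(\sqrt L)$ (3), which grows under a multiple testing correction.

At the other extreme, take an unrestricted $d\times d$ table and fix $\alpha$. Dependence can be detected with order $d/\delta^2$ observations, but a certificate requires order $d^{3/2}/\delta^2$. So the optimality of held-out classification for two samples (5) does not extend to many samples.

## 3. Rate-optimal selection of $\boldsymbol f,\boldsymbol c$

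**A. Algorithm.** A leading singular vector can be dominated by a few rows of little total mass, and such rows contribute little to $S$. We instead find a distribution over contrasts that serves all rows at once. Below, $\operatorname{sym}(E)=(E+E^\top)/2$ and $\operatorname{sign}(0)=0$. Steps 1–5 treat the table as $D\times d$, transposing it if necessary.

**Algorithm 1** `OASIS-design`

1. Put $n=M/30$. Form five independent signed tables $Y^{(1)},\dots,Y^{(5)}$, with independent entries $\mathrm{Pois}(nP_{ij})-\mathrm{Pois}(nP^\circ_{ij})$. This is done by taking Poisson numbers of training observations in random order. A draw from $P^\circ$ pairs the row of one observation with the column of another. If the observations run out, return arbitrary scores. Let $R_i^{(t)}$ count the draws of either sign in row $i$ of $Y^{(t)}$.
2. Put $\ell=\max(1,n/D)$ and $\eta=\sqrt{nd/\ell}$. Let $W^{(t)}$ have rows $Y_i^{(t)}/(\ell+R_i^{(t)})^{1/2}$. Add to $\hat A=\operatorname{sym}(W^{(1)\top}W^{(2)})$ the nonnegative diagonal matrix of least trace that makes it positive semidefinite. Let $F$ be the square root of the result.
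3. For each $k\in[d]$, let $K_k$ maximize $\log\det(\frac\eta k\mathrm{Id}+FKF)$ over correlation matrices $K$. Draw $M$ vectors $y=\operatorname{sign}(g)$, with $g\sim\mathcal N(0,\sinh[\rho K_k])$. Here $\rho=\log(1+\sqrt2)$ and $\sinh$ acts entrywise. These vectors form the *design pool*. The *random pool* consists of 100 uniform sign vectors.
4. Pair each $y$ with $x(y)=\operatorname{sign}(Y^{(3)}y)$.
5. In each pool keep the pair maximizing $x^\top Y^{(4)}y$. Of these two pairs, keep the one maximizing $x^\top Y^{(5)}y$.
6. If the table was transposed, exchange $x$ and $y$. Return $f_i=(1+x_i)/2$ and $c_j=y_j\sqrt{n_j/M}$.

**B. p-value guarantee.** Define

$$\Psi(k)=\min\Big\{\frac{M\delta^2}{k},\ \frac{M^2\delta^4}{k^2D},\ \frac{M^3\delta^4}{k^2D^2}\Big\}.$$

**Proposition 1.** *Algorithm 1 runs in time polynomial in $I,J,M$. For every $P\in\mathcal A(r,\delta)$:*

*(i) if $\Psi(d)\ge C$, then $S^2\gtrsim\Psi(d)$ with probability at least $3/4$;*

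*(ii) if $\Psi(r)\ge Cd$, then $S^2\gtrsim\Psi(r)$ with probability at least $3/4$.*

Part (i) gives consistency against every fixed alternative. For $r=1$ and $M\delta^2\ge CD$, part (ii) gives $\hat p\le2e^{-\kappa M\delta^2}$ with learned scores. This is the behavior calculated in (1) for time series with optimal scores.

**C. Relation to earlier techniques.** Sampling from $P^\circ$ by pairing is standard in independence testing (2). Using the Gram matrix of the short side without its diagonal bias follows (7), and controlling sparse noise by Grothendieck's inequality follows (8). Step 3 adapts D-optimal design (9) and uses Krivine's rounding (10). Step 4 is essentially the frequency comparison of (5), and the random pool comes from OASIS-rand (1).

For Theorem 1(c), the usual method of making null and alternative indistinguishable is unavailable, because the alternative may be easy to detect. We instead reveal all but one component of the signal and show that the posterior of the last is strongly log-concave. Related covariance bounds are known for spin glasses at high temperature (11, 12).

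## 4. Discussion

The instances behind Theorem 1(d) are independent multiplicative perturbations of $2\times2$ blocks, a simple form of overdispersion. This gives one explanation of the robustness reported in (1): over a range of sampling depths such noise is detectable, yet no rule certifies it reliably. Proposition 1(i) shows where that protection ends.

Several questions remain. For intermediate ranks, our lower bound does not cover effects above order $1/\sqrt{\log D}$, or sample sizes below order $D\log^2D$. The first restriction keeps the hard instances nonnegative, and the second is used in a random matrix estimate. The lower bounds on $M_{\rm cert}$ concern one split and the finite-sample p-value bound. We do not know whether `OASIS-opt` itself attains the optimal rate. We have not optimized constants or evaluated Algorithm 1 on data.

## 5. Conclusion

A pair of score vectors is a rate-optimal form of evidence against independence when few latent factors are present. For weak dependence spread over many factors, it needs up to $\sqrt{\min(I,J)}$ times as much data as a bare rejection, however the scores are chosen. One efficient algorithm attains the best rate across this range.

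## 6. Proofs

**A. Analysis of the algorithm.** Since $\Psi\le M$, the number $n$ is large in both parts of Proposition 1, and $n\ge d$ in part (ii). The number of observations needed in Step 1 has mean $15n$ and variance $25n$. They run out with probability below $0.01$, so we analyze the algorithm with an unlimited supply.

Let $B=n\Delta=\mathbb EY^{(t)}$ have rows $b_i$. Put $\lambda_i=\mathbb ER_i^{(t)}$ and $\tau_i=\ell+1+\lambda_i$. Then $\|b_i\|_1\le\lambda_i$ and $\sum_i\lambda_i=2n$.

Given $R_i$, the row $Y_i$ is a sum of $R_i$ independent signed basis vectors of mean $b_i/\lambda_i$. Hence $\bar W=\mathbb EW^{(t)}$ has rows $w_i=\nu_ib_i$, where

$$\nu_i=\mathbb E(\ell+1+R_i)^{-1/2}\ge\tau_i^{-1/2}.$$

The matrix $A=\bar W^\top\bar W$ has rank at most $r$. Let $\Pi$ be the projection onto the column space of $\bar W$.

**Lemma 1.** *If $n\ge d$, then with probability at least $0.99$ there is a diagonal $H\succeq0$ with $\operatorname{tr}H\lesssim\eta$ and*

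$$\tfrac12A-H\preceq F^2\preceq\tfrac32A+H.$$

*Proof.* Put $Z^{(t)}=W^{(t)}-\bar W$, which has independent centered rows. We claim that for any sign vector $s$ and $p\ge2$,

$$\mathbb E|Z_i\cdot s|^p\le\min(1,\lambda_i)(C\sqrt p)^p.\qquad[1]$$

For $\lambda_i\le1$ this follows from $|W_i\cdot s|\le\sqrt{R_i}$. For $\lambda_i>1$, Hoeffding's inequality shows that $W_i\cdot s$ is sub-Gaussian about its conditional mean given $R_i$, with an absolute constant. That mean is a 2-Lipschitz function of $\sqrt{R_i}$, and the Poisson Chernoff bound gives $\mathbb P(|\sqrt{R_i}-\sqrt{\lambda_i}|\ge t)\le2e^{-t^2}$. This proves [1].

Write $\|E\|_{\infty\to1}=\max s^\top Es'$, over sign vectors $s,s'$. We have $\sum_i\min(1,\lambda_i)\le2n/\ell$ and $d\le\eta$. Bernstein's inequality and a union bound over $4^d$ pairs therefore give, with probability at least $0.995$,

$$\|Z^{(1)\top}Z^{(2)}\|_{\infty\to1}\lesssim\sqrt{dn/\ell}+d\lesssim\eta.$$

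Let $\Xi=\Pi(Z^{(1)}+Z^{(2)})$. By [1], $u^\top\Xi s$ is sub-Gaussian with an absolute constant for each unit vector $u$. A union bound over $s$ and a net in the range of $\Pi$ gives $\|\Xi^\top\Xi\|_{\infty\to1}=\max_s\|\Xi s\|^2\lesssim d$, with the same probability. Now

$$\hat A=A+\operatorname{sym}(\bar W^\top\Xi)+\operatorname{sym}(Z^{(1)\top}Z^{(2)}),\qquad \pm\operatorname{sym}(\bar W^\top\Xi)\preceq\tfrac12(A+\Xi^\top\Xi).$$

By the factorization form of Grothendieck's inequality (13), every symmetric $E$ satisfies $\pm E\preceq H_E$ for some diagonal $H_E$ of trace at most $2\|E\|_{\infty\to1}$. Thus $\frac12A-H_1\preceq\hat A\preceq\frac32A+H_1$, with $H_1\succeq0$ diagonal and $\operatorname{tr}H_1\lesssim\eta$.

In particular $\hat A+H_1\succeq0$, so the diagonal $H_0$ added in Step 2 has trace at most $\operatorname{tr}H_1$. Take $H=H_0+H_1$. □

Write $K=K_r$ and $\|w\|_K^2=w^\top Kw$.

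**Lemma 2.** *On the event of Lemma 1, there are $e_i\ge0$ with $\sum_ie_i^2\lesssim\eta$ and*

$$\|w_i\|_1/\sqrt r\lesssim\|w_i\|_K+e_i\quad\text{for all }i.$$

*Proof.* Let $T=(\frac\eta r\mathrm{Id}+FKF)^{-1}$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $FKF$ are also those of $K^{1/2}F^2K^{1/2}$. Since $A$ has rank at most $r$, Lemma 1 and Weyl's inequality give $\sum_{k>r}\mu_k\le\operatorname{tr}(HK)=\operatorname{tr}H$.

For a sign vector $s$, optimality of $K$ in the direction $ss^\top-K$ gives

$$s^\top FTFs\le\operatorname{tr}(TFKF)=\sum_k\frac{\mu_k}{\mu_k+\eta/r}\lesssim r.\qquad[2]$$

By Cauchy–Schwarz, every vector $z$ therefore satisfies

$$\|Fz\|_1^2\lesssim r\,z^\top T^{-1}z=r\|Fz\|_K^2+\eta\|z\|^2.\qquad[3]$$

Since $\bar W^\top\bar W\preceq2(F^2+H)$, we can write $\bar W=Q_1F+Q_2H^{1/2}$, where $Q=[Q_1\ Q_2]$ has $\|Q\|^2\le2$. Replacing $Q$ by $\Pi Q$ makes $\|Q\|_F^2\le2r$.

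If $(z_i,z_i')$ are the rows of $Q$, then $w_i=Fz_i+H^{1/2}z_i'$. The second part satisfies

$$\|H^{1/2}z_i'\|_1^2\le\|z_i'\|^2\operatorname{tr}H,\qquad\sum_i\|H^{1/2}z_i'\|_K^2\le2\operatorname{tr}H.$$

Together with [3], this proves the claim for $e_i=\|H^{1/2}z_i'\|_K+\sqrt{\eta/r}\,(\|z_i\|+\|z_i'\|)$. □

An additive error of 1 in [2], or of $\eta$ in the minimal trace, is harmless. Both convex programs thus need only inverse polynomial accuracy, which gives the stated running time.

Put $\sigma_i=\tau_i/\sqrt\ell\ge\sqrt{1+\lambda_i}$, and define

$$h_i(t)=\frac{t^2}{\sigma_i+|t|},\qquad\mathcal G(y)=\sum_ih_i(b_i\cdot y).$$

Each $h_i$ is even and convex, and $h_i(at)\le a^2h_i(t)$ for $a\ge1$. The next lemma is a version of Proposition 4 of (5).

**Lemma 3.** *For a fixed sign vector $y$, the variable $x(y)^\top By$ has mean $\gtrsim\mathcal G(y)$ and variance at most $8n$.*

*Proof.* Rows are independent. Fix one, put $\lambda=\lambda_i$, and assume by symmetry that $\beta=b_i\cdot y\ge0$. Then $\zeta=Y_i^{(3)}\cdot y$ is a difference of independent Poisson variables with means $(\lambda\pm\beta)/2$. Differentiating in these means,

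$$\frac{\partial}{\partial\beta}\mathbb E\operatorname{sign}\zeta=\tfrac12\mathbb E[\operatorname{sign}(\zeta+1)-\operatorname{sign}(\zeta-1)]\ge\mathbb P(\zeta=0).$$

The modified Bessel function satisfies $\mathcal I_0(t)\gtrsim e^t/\sqrt{1+t}$, so

$$\mathbb P(\zeta=0)=e^{-\lambda}\mathcal I_0\big(\sqrt{\lambda^2-\beta^2}\big)\gtrsim e^{-\beta^2/\lambda}/\sqrt{1+\lambda}.$$

For $\beta\le\min(\lambda,\sqrt{1+\lambda})$ we have $\beta^2/\lambda\le2$. Integrating gives $\beta\,\mathbb E\operatorname{sign}\zeta\gtrsim\min(\beta,\beta^2/\sigma_i)\ge h_i(\beta)$.

Finally, $\operatorname{Var}(\beta\operatorname{sign}\zeta)\le4\beta^2\,\mathbb P(\zeta\le0)\le4\lambda$ by Chebyshev's inequality. □

*Proof of Proposition 1.* We have $\sum_i\sigma_i\le4D\sqrt\ell$ and $\sum_i\|b_i\|_1\ge2n\delta$. With $t=2n\delta/\sqrt k$, Cauchy–Schwarz gives

$$g(k):=\sum_ih_i\big(\|b_i\|_1/\sqrt k\big)\ge\frac{t^2}{4D\sqrt\ell+t}\gtrsim\sqrt{n\Psi(k)}.\qquad[4]$$

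*Random pool.* For uniform $y$, the Paley–Zygmund inequality gives $|b_i\cdot y|\ge\|b_i\|/2\ge\|b_i\|_1/(2\sqrt d)$ with probability at least $3/16$. Hence, with probability at least $3/32$, the rows satisfying this carry at least a $3/32$ share of $g(d)$. So the pool contains a $y$ with $\mathcal G(y)\gtrsim g(d)$, with probability at least $0.99$.

*Design pool.* Assume $\Psi(r)\ge Cd$ and the event of Lemma 1. Let $K$ be the Gram matrix of unit vectors $v_j$. For any unit vector $u$, Krivine's construction (10) gives a random sign $\epsilon$, defined jointly with the $y$ of Step 3, such that $\mathbb E\,\epsilon y_j=(2\rho/\pi)\langle u,v_j\rangle$. Taking $u$ parallel to $\sum_jb_{ij}v_j$ yields $\mathbb E|b_i\cdot y|\ge\|b_i\|_K/2$.

Lemma 2 gives $\|b_i\|_1/\sqrt r\lesssim\|b_i\|_K+\sqrt{\tau_i}\,e_i$, and $h_i(\sqrt{\tau_i}\,e_i)\le\sqrt\ell\,e_i^2$. By Jensen's inequality,

$$g(r)\lesssim\sum_ih_i(\|b_i\|_K)+\sqrt\ell\,\eta\lesssim\mathbb E_y\mathcal G(y)+\sqrt{nd}.$$

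By [4], for large $C$ we get $\mathbb E_y\mathcal G\gtrsim g(r)$ and $\mathbb E_y\mathcal G\ge1$. Since $\mathcal G\le2n$, each draw exceeds half of this mean with probability at least $1/(4n)$. One of the $30n$ draws does so with probability at least $0.99$.

*Selection.* Write $\Psi$ for $\Psi(d)$ in part (i) and for $\Psi(r)$ in part (ii). By Lemma 3 and Chebyshev's inequality, the good candidate has $x^\top By\gtrsim\sqrt{n\Psi}$ with probability at least $0.99$.

In Step 5, each error $x^\top(Y^{(t)}-B)y$ is conditionally a centered difference of Poisson variables, with variance at most $2n$. The design pool has at most $2^d$ distinct pairs. By Bernstein's inequality, with probability at least $0.99$, selection within it loses $O(\sqrt{nd})$ in part (ii), and the other selections lose $O(\sqrt n)$ in both parts. For large $C$, the final pair thus has $x^\top\Delta y\gtrsim\sqrt{\Psi/M}$.

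Finally, $2S/\sqrt M$ is the empirical covariance of the scores $x$ and $y$ in the held-out table. It is within $O(M^{-1/2})$ of $x^\top\Delta y$ with probability at least $0.99$. □

*Proof of Theorem 1(a).* If $M\ge CN(r)$, then $\Psi(r)\ge Cd\ge CL/4$. If $M\ge CN(\sqrt{dL})$, then $\Psi(d)\ge CL/2$. In either case Proposition 1 gives $2S^2\ge L$ for large $C$, so $M_{\rm cert}\lesssim N(k_1)$. In particular $M_{\rm any}\lesssim N(r)$.

Every $P\in\mathcal A(r,\delta)$ is $\delta/3$-far from all product distributions. Theorem 1.3 of (3) tests against such alternatives, with both errors at most $\alpha$, using $O(N(\sqrt L)+L/\delta^2)=O(N(\sqrt L))$ observations. □

**B. Hard instances.** Symbols local to Algorithm 1 and Section 6.A are reused from here on. Let a prime on $I,J,D,d$ denote half its value, rounded down. Index the long side of the table by $(i,\epsilon)\in[D']\times\{\pm1\}$ and the short side by $(j,\epsilon')\in[d']\times\{\pm1\}$. A leftover row or column gets mass zero. For a probability vector $q$ and $\Theta\in[-1,1]^{D'\times d'}$, set

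$$P_{(i,\epsilon),(j,\epsilon')}=\frac{q_i(1+\epsilon\epsilon'\Theta_{ij})}{4d'}.\qquad[5]$$

The margins do not depend on $\Theta$, and

$$\operatorname{rank}\Delta\le\operatorname{rank}\Theta,\qquad\tfrac12\sum|\Delta|=\frac1{2d'}\sum_{ij}q_i|\Theta_{ij}|.$$

Up to an independent fair sign, an observation is a cell $(i,j)$, whose law does not involve $\Theta$, together with a sign $\xi=\epsilon\epsilon'$ of mean $\Theta_{ij}$.

Let $k_*$ be $k_0$ in part (b) and $k_1$ in part (c). Put

$$k=\min(\lfloor k_*\rfloor,d')\ge k_*/3,\qquad\theta=C_0\delta/\sqrt k,\qquad\varphi(v)=\Phi(\theta v)-\tfrac12,$$

where $\Phi$ is the normal distribution function. The function $\varphi$ is odd and $\theta/2$-Lipschitz.

Let $U\in\{\pm1\}^{D'\times k}$ be uniform. Let $V\in[-1,1]^{d'\times k}$ have independent entries with density proportional to $e^{-v^2/2}$. Our prior is

$$\Theta=UB^\top,\qquad B=\varphi(V)\text{ entrywise}.$$

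We choose first $C_0$, then a small constant $\kappa'$ below, and last $\kappa$. In particular we may assume $\theta\le1/2$.

If independent variables have densities at most $a$, every unit-norm linear combination of them has density at most $\sqrt2a$ (14). Hence $\Theta_{ij}$ has density $\lesssim1/(\theta\sqrt k)$, and for large $C_0$,

$$\mathbb P(|\Theta_{ij}|<404\,\delta)\le10^{-3}.\qquad[6]$$

Let $\mathcal E$ be the event that $\max|\Theta_{ij}|\le1/4$ and $\|B\|^2\le C\theta^2d'$. It has probability at least $0.98$. The first condition is automatic if $\delta^2k\le\kappa$, and follows from Hoeffding's inequality if $\delta^2\log D\le\kappa$. The second is the standard norm bound for bounded independent centered entries, since $k\le d'$.

**C. Proof of Theorem 1(b).** Suppose $M\le\kappa'N(k)$. Put

$$m=100M/D',\qquad\Gamma=D'm^2\min(1,m),\qquad s^2=\Gamma\theta^4/d'.$$

Then $s$ is as small as we wish when $\kappa'$ is small.

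We use uninformative heavy indices, as in (2). If $m\le10^{-3}$, each $i\in[D']$ is independently a *decoy* with probability $m$. Otherwise there are no decoys. A decoy receives $\mathrm{Pois}(1)$ observations, and its row of $\Theta$ is replaced by zero. Every other index receives $\mathrm{Pois}(m)$ observations. This is a Poisson sample from [5], with $q$ proportional to these rates.

By [6] and Markov's inequality, the following hold together with probability at least $0.95$:

- the event $\mathcal E$ occurs;
- at least half the cells have a nondecoy index and $|\Theta_{ij}|\ge404\,\delta$;
- the total rate lies in $[D'm/2,\,101D'm]$;
- there are at least $2M$ observations.

In that case $P\in\mathcal A(r,\delta)$.

Let $\mathbb E_0$ refer to $\Theta=0$, and let $\Lambda_\Theta$ be the likelihood ratio, with the decoys averaged out. Put $\Lambda=\mathbb E_\Theta[1_{\mathcal E}\Lambda_\Theta]$. Suppose a test has level $\alpha$ and power $3/4$. Apply it to $2M$ randomly chosen observations, accepting if there are fewer. The resulting test $\psi$ satisfies

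$$\tfrac14\le(\mathbb E_0\Lambda\psi)^2\le\alpha\,\mathbb E_0\Lambda^2.\qquad[7]$$

Let $R$ be the number of observations at one index, and $w_R$ the conditional probability that the index is not a decoy. Its likelihood ratio is $1-w_R+w_R\prod_{h\le R}(1+\xi_h\Theta_{ij_h})$. For independent draws $\Theta,\Theta'$ in $\mathcal E$, it follows that

$$\mathbb E_0\Lambda_\Theta\Lambda_{\Theta'}=\prod_i\chi(t_i),\qquad\chi(t)=1+\mathbb E\big[w_R^2((1+t)^R-1)\big]\ge0.$$

Here $t_i=u_i^\top\Omega u_i'\in[-1,1]$, with $\Omega=B^\top B'/d'$ and $u_i,u_i'$ the rows of $U,U'$.

We use a standard consequence of Gaussian linearization. If $z$ has independent symmetric entries in $[-1,1]$ and $0\preceq G\preceq\frac14\mathrm{Id}$, then

$$\mathbb Ee^{z^\top Gz}\le\det(\mathrm{Id}-2G)^{-1/2}\le e^{2\operatorname{tr}G}.\qquad[8]$$

Without decoys, $\chi(t)=e^{mt}$ and $m\|\Omega\|\lesssim m\theta^2\lesssim s$. Averaging over $u_i$, and then over $u_i'$ by [8], gives $\mathbb Ee^{mt_i}\le\exp(m^2\|\Omega\|_F^2)$.

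With decoys, $\mathbb P(R=h)w_h^2\le e\,m^{2h-1}/h!$ and $a:=\mathbb E[w_R^2R]\le m$. Thus for $|t|\le1$,

$$\chi(t)\le1+a\,\mathrm{clip}(t)+Cm^3t^2,$$

where clip truncates to $[-1,1]$. The right side is nonnegative for all real $t$. Since $t_i$ is symmetric given $B,B'$, its average over unrestricted $u_i,u_i'$ is $1+Cm^3\|\Omega\|_F^2$.

In both cases,

$$\mathbb E_0\Lambda^2\le\mathbb E\Big[1\{\|B\|^2\le C\theta^2d'\}\exp\big(C\Gamma\|\Omega\|_F^2\big)\Big].$$

Apply [8] to each of the $k$ columns of $B'/\theta$, with $G=C\Gamma\theta^2BB^\top/d'^2$. This matrix has rank at most $k$ and norm $\lesssim s^2$. Since $k^2\le L$, we get $\mathbb E_0\Lambda^2\le e^{Cs^2k^2}\le e^{L/10}$. But $\alpha e^{L/10}=2e^{-0.9L}<1/4$, which contradicts [7]. □

**D. What a certificate requires.** From now on $q$ is uniform. The held-out totals are then independent of $\Theta$ and of the training table. In the next lemma, $\Theta$ is oriented as an $I'\times J'$ matrix.

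**Lemma 4.** *Let $M_1\ge\max(M,J\log J)$. For any rule there are $a\in[-1,1]^{I'}$ and $b\in\mathbb R^{J'}$ with $\|b\|\le1$, both functions of the rule's input, such that for every instance [5],*

$$\mathbb P(\hat p\le\alpha)\le0.2+\mathbb P\big(\Sigma\ge\kappa_0\sqrt L\big),\qquad\Sigma=\frac{\sqrt{M_1}}{I\sqrt J}\,|a^\top\Theta b|.$$

*Here $\kappa_0>0$ is an absolute constant.*

*Proof.* We may assume $\boldsymbol c\ne0$ and $\gamma<1$, since otherwise $S=0$. Project $\boldsymbol c$ orthogonally to $\sqrt{\boldsymbol n}$, which leaves $S$ unchanged, and divide by $\sqrt{1-\gamma}$. The result $\tilde c$ has norm at most 1. A certificate means that $\tilde S=\sum_j\tilde c_j\sqrt{n_j}\hat\mu_j$ satisfies $|\tilde S|\ge\sqrt{L/2}$.

Given the rule's input, $\tilde S$ has mean $\nu=a^\top\Theta\tilde b/(2I')$, where

$$a_i=f_{i,+}-f_{i,-},\qquad\tilde b_j=\tilde c_{j,+}\sqrt{n_{j,+}}-\tilde c_{j,-}\sqrt{n_{j,-}}.$$

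Let $b$ be $\tilde b$ normalized, or zero if $\tilde b=0$. With probability at least $0.99$, all column totals are $\lesssim M_1/J$, and then $|\nu|\lesssim\Sigma$. If $|\nu|\le0.2\sqrt{L/2}$, Hoeffding's inequality bounds the conditional probability of a certificate by $2e^{-0.64L}\le0.19$. □

**E. Proof of Theorem 1(c).** Put $M_1=\lceil\kappa'k\sqrt{IJ}/\delta^2\rceil$ and

$$m=\frac{M_1}{D'},\qquad\bar n=\frac{M_1}{d'},\qquad\mu=\frac{M_1}{D'd'},\qquad s=\theta^2\sqrt{m\bar n}.$$

Again $s$ is small when $\kappa'$ is small. The second hypothesis of (c) gives $\log^2D\le m\le\bar n$ and $N(k_1)\asymp k\sqrt{IJ}/\delta^2$. It suffices to show that every rule fails when $M\le M_1$. We may supply the rule with $M_1$ training observations.

Return to the $D'\times d'$ orientation. There are vectors $x,y$ of norm at most 1, determined by the rule's input, with

$$\Sigma\le\sqrt\mu\,|x^\top\Theta y|\le\sum_{l=1}^kZ_l,\qquad Z_l=\sqrt\mu\,|x^\top U_{\cdot l}|\,|y^\top\varphi(V_{\cdot l})|.$$

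*An auxiliary experiment.* Fix $l$. Write $u=U_{\cdot l}$, $v=V_{\cdot l}$ and $\Theta^-=\Theta-u\varphi(v)^\top$. For each training observation in cell $(i,j)$, first draw $g\sim\mathcal N(\theta u_iv_j,1)$. Then draw its sign $\xi$ with conditional mean

$$\tfrac12\mathrm{clip}(2\Theta^-_{ij})+\tfrac12\operatorname{sign}(g).$$

We have $\frac12\mathbb E\operatorname{sign}(g)=u_i\varphi(v_j)$, and on $\mathcal E$ the clipping has no effect. So on $\mathcal E$ this generates the true training data. Expectations of nonnegative variables restricted to $\mathcal E$ are therefore bounded by unrestricted expectations in the auxiliary experiment.

Let $\mathcal F$ be generated by $\Theta^-$, the cells, the variables $g$, and the rule's input. Then $x,y$ are $\mathcal F$-measurable. The law of $(u,v)$ given $\mathcal F$ depends only on the cell counts $R_{ij}$ and the sums $Y_{ij}$ of the variables $g$ in each cell.

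**Lemma 5.** *With probability at least $1-1/(100d)$,*

$$\|Y\|^2\le\bar n+C\sqrt{m\bar n},\qquad\min_jR_{+j}\ge\bar n-C\sqrt{m\bar n}.$$

*Proof.* Constants are chosen so that each estimate below fails with probability at most $1/(1000d)$. Put $R^0=R-\mu\mathbf 1\mathbf 1^\top$. The scalar and matrix Bernstein inequalities (15), with $m\ge\log^2D$, give uniformly in $i,j$

$$|R_{+j}-\bar n|\lesssim\sqrt{m\bar n},\qquad R_{i+}\lesssim m,\qquad R_{ij}\lesssim\mu+\log D\lesssim\frac m{\log d},\qquad\|R^0\|^2\lesssim\bar n\log D.$$

Condition on such an $R$ and on $u,v$. Then $\operatorname{diag}(u)Y=G+\theta R\operatorname{diag}(v)$, with independent $G_{ij}\sim\mathcal N(0,R_{ij})$. Hence

$$\|Y\|^2\le\|G\|^2+2\theta\|R^\top G\|+\theta^2\|R\|^2.\qquad[9]$$

The row and column sum bounds give $\|R\|^2\lesssim m\bar n$, so the last term is $\lesssim s\sqrt{m\bar n}$.

For the first term, put $\sigma_1^2=\max_jR_{+j}$, $\sigma_2^2=\max_iR_{i+}$ and $\sigma_*^2=\max R_{ij}$. Theorem 2.1 of (16) gives

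$$\mathbb E\|G^\top G-\mathbb EG^\top G\|\lesssim\sigma_1\sigma_2+\sigma_2^2+\sigma_1\sigma_*\sqrt{\log d}+\sigma_*^2\log d\lesssim\sqrt{m\bar n}.$$

As $\mathbb EG^\top G=\operatorname{diag}(R_{+j})$, we get $\mathbb E\|G\|\le\sqrt{\bar n}+C\sqrt m$. Gaussian concentration adds at most $C\sigma_*\sqrt{\log d}\lesssim\sqrt m$. So $\|G\|^2\le\bar n+C\sqrt{m\bar n}$.

For the middle term,

$$\|R^\top G\|\le\mu\sqrt{d'}\,\|G^\top\mathbf 1\|+\|R^{0\top}G\|.$$

The vector $G^\top\mathbf 1$ has independent $\mathcal N(0,R_{+j})$ entries, so the first summand is $\lesssim\mu d'\sqrt{\bar n}=m\sqrt{\bar n}$.

If $\rho_i$ are the rows of $R^0$, then $R^{0\top}G=\sum_{ij}G_{ij}\rho_ie_j^\top$ is a $d'\times d'$ Gaussian series. Its variance parameter is

$$\sigma^2=\max\Big\{\Big\|\sum_iR_{i+}\rho_i\rho_i^\top\Big\|,\ \max_j\sum_iR_{ij}\|\rho_i\|^2\Big\}\lesssim\frac{m^2\bar n}{\log d}.$$

Here we used the bound on $\|R^0\|$, and $\|\rho_i\|^2\le\|\rho_i\|_1\|\rho_i\|_\infty\lesssim m^2/\log d$. The tail bound $2d'e^{-t^2/2\sigma^2}$ for such series (15) gives $\|R^{0\top}G\|\lesssim m\sqrt{\bar n}$. Since $\theta^2m\le s\le1$, the middle term of [9] is $\lesssim\sqrt{m\bar n}$. □

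*The posterior.* Summing over $u$, the density of $v$ given $\mathcal F$ on $[-1,1]^{d'}$ is proportional to

$$\exp\Big(-\frac{\|v\|^2}2-\frac{\theta^2}2\sum_jR_{+j}v_j^2\Big)\prod_i\cosh\big(\theta(Yv)_i\big).$$

This density is even. Since $(\log\cosh)''\le1$, on the event of Lemma 5 the Hessian of its logarithm is everywhere at most

$$-\mathrm{Id}+\theta^2\big(Y^\top Y-\operatorname{diag}(R_{+j})\big)\preceq-(1-2Cs)\mathrm{Id}\preceq-\tfrac12\mathrm{Id}.$$

For such a density on a convex set, the Brascamp–Lieb inequality (17) gives $\operatorname{Var}h\le2\,\mathbb E\|\nabla h\|^2$ for smooth $h$. Odd functions have mean zero, so

$$\mathbb E[(y^\top\varphi(v))^2\mid\mathcal F]\le\theta^2/2.$$

Given $v$ and $\mathcal F$, the $u_i$ are independent with means $\tanh(\theta(Yv)_i)$. Thus $x^\top u$ has conditional variance at most 1, and its conditional mean is an odd, $\theta\|Y\|$-Lipschitz function of $v$. Therefore

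$$\mathbb E[(x^\top u)^2\mid\mathcal F]\le1+2\theta^2\|Y\|^2\lesssim1+\theta^2\bar n.$$

Now $\mu\theta^2\le s/d'$ and $\mu\bar n\theta^4=s^2/d'$. By Cauchy–Schwarz, $\mathbb E[Z_l\mid\mathcal F]\lesssim\sqrt{s/d}$ on the event of Lemma 5, which is $\mathcal F$-measurable.

*Summing the components.* This holds for each $l$, and $k\le\min(d,\sqrt{dL})$. In the original experiment we obtain

$$\mathbb P\big(\mathcal E,\ \Sigma\ge\kappa_0\sqrt L\big)\le\sum_{l=1}^k\mathbb E\Big[1_{\mathcal E}\min\Big(1,\frac{Z_l}{\kappa_0\sqrt L}\Big)\Big]\le k\Big(C\sqrt{\frac s{dL}}+\frac1{100d}\Big)\le C\sqrt s+0.01.$$

For small $\kappa'$, Lemma 4 gives $\mathbb P(\mathcal E,\ \hat p\le\alpha)\le1/4$. By [6], the prior gives probability at least $0.95$ to $\mathcal E\cap\{P\in\mathcal A(r,\delta)\}$. So the rule has power below $3/4$ at some alternative. □

**F. Proof of Theorem 1(d).** Here $I=D$ and $J=d$. Take $\Theta=2\delta U$, with $U$ uniform on $\{\pm1\}^{D'\times d'}$, so that $P\in\mathcal A(d,\delta)$ always. Let $M\le M_1=\lceil\kappa'N(k_1)\rceil$. For small $\kappa$ we have $M_1\ge d^{3/2}$, so Lemma 4 applies.

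Supply the rule with $\mathrm{Pois}(10M_1)$ training observations, which are enough with probability at least $0.99$. The cells are now independent, with mean count $\mu\asymp M_1/(Dd)$.

If $Y_{ij}$ is the sum of the signs in a cell, the posterior mean of $U_{ij}$ is $\hat U_{ij}=\tanh(Y_{ij}\operatorname{artanh}2\delta)$. These variables are independent and symmetric, and $|\hat U_{ij}|\lesssim\min(1,\delta|Y_{ij}|)$. Hence $\mathbb E|\hat U_{ij}|\lesssim\delta\mu$ and $\mathbb E\hat U_{ij}^2\lesssim\delta^2\mu$. Symmetrization and the contraction principle give

$$\mathbb E\sup_{\|b\|\le1}\sum_i|\hat U_i\cdot b|\le D'\sup_{\|b\|\le1}\mathbb E|\hat U_1\cdot b|+2\,\mathbb E\Big\|\sum_i\hat U_i\Big\|\lesssim\delta D\min(\sqrt\mu,\mu\sqrt d)+\delta\sqrt{M_1}.$$

The last term is absorbed by the one before it, since $d\le\min(D,M_1)$.

This bounds the expected size of the posterior mean of $a^\top Ub$. Its posterior variance is at most $D'$. Consequently

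$$(\mathbb E\Sigma)^2\lesssim\min\Big\{\frac{M_1^2\delta^4}{d^2D},\ \frac{M_1^3\delta^4}{d^2D^2}\Big\}+\frac{M_1\delta^2}{Dd}\lesssim\kappa'L,$$

where we used $k_1\le\sqrt{dL}$ and $L\le4d$. For small $\kappa'$, Markov's inequality and Lemma 4 bound the average power by $1/4$. □
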